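# Sparse $k$-nearest neighbor graphs are optimal for counting noisy clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maier, Hein and von Luxburg find the clusters of a noisy sample by building a $k$-nearest neighbor graph, deleting the points of low estimated density, and discarding small components. Their bounds favor $k$ of the order of the sample size $n$. We ask which $k$ gives this algorithm the best chance of returning the correct *number* of clusters. For a kernel estimator with bandwidth $h\to0$ in dimension $d\ge2$, we show that the error probability is $\exp(-\Theta(n\min\{r,h^{d-1},h^d/r\}))$, where $r=(k/n)^{1/d}$. Thus increasing $k$ beyond the order $nh^d$ is harmful, and with the usual bandwidth a constant $k$ is optimal for $d\ge4$. For $d\ge3$ we also find the exact exponent. It is $Dnh^{d-1}$, where $D$ is an explicit geodesic distance between the clusters. The algorithm attains it for shallow density valleys, and for all valleys once long edges are removed. No clustering rule with the same resolution does better.

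## 1 Introduction

A clustering can be wrong in two ways. It can misplace a few points, or it can give a false picture of the data by merging two clusters, cutting one in half, or inventing a new one. Errors of the second kind are usually the ones that matter, and there is no reason why the same parameters should protect best against both.

Maier, Hein and von Luxburg [11] studied how a $k$-nearest neighbor (kNN) graph should be built in order to identify the connected components of a density level set. Their criterion fails as soon as one cluster point is lost. Optimizing their bounds leads to $k$ of the order $n$, and they recommend taking $k$ as large as the available resources permit.

For noisy data, their algorithm works at two length scales: the bandwidth of a density estimator and the length of the graph edges. It ends by discarding all small components. Because of this last step, an isolated local error need not change the number of clusters it reports. This suggests a question which, to our knowledge, has not been considered. How likely is the algorithm to report the wrong number of clusters, and which $k$ makes this least likely?

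We answer it with matching upper and lower bounds, so the optimal $k$ refers to the error probability itself and not to a bound on it. The best graphs turn out to be sparse. With such a graph, a wrong count is far less likely than an error of the density estimator at a single given point.

## 2 Main constructions and results

**The clustering algorithm.** Let $X_1,\dots,X_n$ be drawn independently from a density $p$ on $\mathbb R^d$. The clusters $C^{(1)},\dots,C^{(m)}$ are the connected components of $L(t)=\{p\ge t\}$. The *symmetric* kNN graph joins two sample points if at least one is among the $k$ nearest neighbors of the other. The *mutual* graph requires this in both directions. The algorithm of [11] has three steps.

1. Build one of the two graphs on the whole sample.
2. Compute a kernel density estimate $\hat p$ with bandwidth $h$. Call $X_j$ *retained* if $\hat p(X_j)\ge t_n$, where $t_n$ is close to $t$. Let $G'$ be the subgraph induced by the retained points.
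3. Output the components of $G'$ with at least $\delta n$ points. Let $\hat m$ be their number.

**The counting problem.** Our object is the error exponent
$$E_n(k)=-\log \mathrm P(\hat m\ne m).$$
A count can be correct by accident, so we also consider a stronger requirement. The clusters are **macroscopically identified** if the output consists of $m$ sets which can be numbered so that the $i$-th differs from the set of sample points in $C^{(i)}$ by fewer than $\delta n$ points. All results on $E_n(k)$ also hold for this criterion.

**Main results, intuitively.** Write $r=(k/n)^{1/d}$ for the scale of the edge lengths.

**Result 1 (Optimal $k$).** *In both graphs, $E_n(k)$ has the order $n\min\{r,h^{d-1},h^d/r\}$. It is largest when $k$ lies between the orders $nh^{d(d-1)}$ and $nh^d$.*

**Result 2 (Exact exponent).** *For $d\ge3$ and a smooth kernel, $E_n(k)\sim Dnh^{d-1}$ inside this range, provided that the valley between the clusters is shallow or that long edges are removed. Here $D$ is the cost of the cheapest curve joining two clusters.*

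**Result 3 (Other clustering rules).** *No rule which detects bridges of width $h$ between clusters has a larger exponent for macroscopic identification.*

**Proof techniques, intuitively.** The three terms in Result 1 correspond to three ways to fail. An empty *crack* of width $r$ through a cluster costs $nr$ in log-probability. A *tube* of radius $h$ across a valley, in which the estimate exceeds $t$, costs $nh^{d-1}$. When edges are longer than $h$, the tube can be replaced by $1/r$ *stepping stones*, each of cost $nh^d$. This is why a large $k$ does harm.

The main work is to show that nothing is cheaper. For splitting we use percolation. For merging we control all paths at once by projecting them locally onto lines. Here kNN graphs present a special difficulty: a path can skip part of the tube with a long edge across a nearly empty ball. A quadrature formula with positive weights shows that, in a shallow valley, emptying the ball costs more than the jump saves.

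**Building blocks from the literature.** Estimators of the number of clusters were studied in [2, 6], and estimators of the cluster tree in [5, 16, 17]. Finite-sample guarantees in this area typically proceed through uniform accuracy of a density estimate, which cannot give an exponent beyond the order $nh^d$. For example, [3, Theorem 3.3] bounds the probability of misestimating the homology of $L(t)$ by $6n\,e^{-cnh^d}$. We obtain the larger order $nh^{d-1}$ for the number of components, and show that it is sharp.

The relation between large sample clusters and percolation goes back to Hartigan [9] and Penrose [14]. Surface-order bounds for giant components are due to Deuschel and Pisztora [7] and Penrose and Pisztora [15]. Our Lemma 3 is a variant for dependent cells.

The closest precedents for Result 2 concern Gaussian fields. Adler, Moldavskaya and Samorodnitsky [1] express the cost of a path in a high excursion set through measures on the path. Tilting along a tube and projecting onto a line appear in the work of Goswami, Rodriguez and Severo [8] and Muirhead and Severo [13]. We borrow these ideas. We also use the idea of obtaining positive quadrature weights by duality, as in [12].

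## 3 General assumptions and notation

**Density and clusters.** Let $d\ge2$. The density $p$ is strictly positive and uniformly continuous, so it is bounded and tends to zero at infinity. It is $C^1$ near $\{p=t\}$, with nonzero gradient there. Hence there are finitely many clusters. Each is the closure of its connected interior, on which $p>t$, and has a boundary of measure zero. Let $\mu$ be the measure with density $p$. We assume $m\ge2$ and fix $\delta$ with $0<2\delta<\min_i\mu(C^{(i)})$.

**Density estimation.** The kernel $K\ge0$ is a bounded, non-increasing function of $|u|$. It vanishes outside the unit ball and has integral one. We put
$$N=nh^d,\qquad K_h=h^{-d}K(\cdot/h),\qquad \hat p(x)=\frac1N\sum_jK\Big(\frac{x-X_j}{h}\Big),$$
and assume $h\to0$, $N/(\log n)^2\to\infty$ and $t_n\to t$. This includes the choices in [11, Theorem 4].

**Geometry of the valleys.** For $y\in\mathbb R^{d-1}$, $\lambda\ge0$ and $v>0$ define
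$$\bar K(y)=\int_{\mathbb R}K(\sigma,y)\,d\sigma,\qquad \Lambda(\lambda)=\int_{\mathbb R^{d-1}}\big(e^{\lambda\bar K(y)}-1\big)dy,\qquad J(v)=\max_{\lambda\ge0}\big(\lambda t-v\Lambda(\lambda)\big).$$
The derivative $\Lambda'$ increases from $1$ to infinity. So $J$ is continuous and non-increasing, vanishes for $v\ge t$, and is positive for $v<t$. In the latter case the maximizer solves $v\Lambda'(\lambda)=t$.

The *$J$-length* of a rectifiable curve is the integral of $J(p(x))$ along it. Let $\operatorname{dist}_J$ be the associated distance between sets, and put
$$D=\min_{i\ne j}\operatorname{dist}_J\big(C^{(i)},C^{(j)}\big)\in(0,\infty).$$

**Further notation.** Positive constants $c,C$ may change from line to line and never depend on $n$ or $k$. We always take $n$ sufficiently large. The open ball is $B(x,\rho)$, the unit ball has volume $\eta_d$, and $\mu_n$ is the empirical measure. We write $\mathrm Q$ for the law of a sample from an alternative density $q_n$.

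## 4 Exact statements of the main results

All statements apply to both the mutual and the symmetric graph. Constants may depend on $p,t,\delta$ and $K$.

**Theorem 1 (Optimal $k$ for counting clusters).** *There are constants $k_0,c_0,c_1,c_2>0$ such that, for large $n$ and all $k_0\le k\le c_0n$,*
$$c_1\,n\min\Big\{r,\;h^{d-1},\;\frac{h^d}{r}\Big\}\;\le\;E_n(k)\;\le\;c_2\,n\min\Big\{r,\;h^{d-1},\;\frac{h^d}{r}\Big\}.$$
*The upper bound holds for all $k_0\le k<n$. Moreover,*
$$\max_{k_0\le k<n}E_n(k)\le(D+o(1))\,nh^{d-1}.\tag{1}$$

So a sequence $k\ge k_0$ attains the optimal order $nh^{d-1}$ if and only if $nh^{d(d-1)}\lesssim k\lesssim nh^d$. For the bandwidth $h\asymp(\log n/n)^{1/(d+4)}$ of [11, Theorem 4] this gives the following ranges, with logarithmic factors omitted.

| Dimension | Optimal $k$ | Optimal exponent | Exponent for $k\asymp n$ |
|---|---|---|---|
| $d=2$ | $n^{2/3}$ | $n^{5/6}$ | $n^{2/3}$ |
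| $d=3$ | from $n^{1/7}$ to $n^{4/7}$ | $n^{5/7}$ | $n^{4/7}$ |
| $d\ge4$ | from $k_0$ to $n^{4/(d+4)}$ | $n^{5/(d+4)}$ | $n^{4/(d+4)}$ |

This does not contradict the optimal choice in [11], which was derived for a stricter criterion and a fixed bandwidth.

For the exact exponent we use two conditions.

* *Condition 1:* $d\ge3$, $K\in C^\infty(\mathbb R^d)$, and $\max\{k_0,A\,nh^{d(d-1)}\}\le k=o(nh^d)$.
* *Condition 2 (shallow valley):* $D\le2\operatorname{dist}_J\big(L(t),\{p\le\vartheta t\}\big)$.

The *capped* algorithm additionally deletes from $G'$ all edges longer than $\rho_n$, where $\rho_n/r\to\infty$ and $\rho_n/h\to0$. Under Condition 1 one can take $\rho_n=\sqrt{rh}$.

**Theorem 2 (Exact error exponent).** *There are a constant $A$, and a constant $\vartheta\in(0,1)$ depending only on $K$, such that under Conditions 1 and 2*
$$\mathrm P(\hat m\ne m)=\exp\big(-(D+o(1))\,nh^{d-1}\big).$$
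*For the capped algorithm, Condition 1 alone suffices.*

By (1), these choices of $k$ are optimal including the leading constant.

Condition 2 holds when $t$ is slightly above a level $t^*>0$ at which a cluster splits. Indeed, suppose that two of the resulting clusters are joined by a fixed rectifiable curve in $\{p\ge t^*\}$. Then $D\to0$ as $t\downarrow t^*$, whereas the right side of Condition 2 stays bounded away from zero by uniform continuity.

To compare with other methods we have to fix their resolution. Call $(q_n,\Gamma)$ *admissible* if the $q_n$ are densities with $q_n/p$ between two positive constants, the set $\Gamma$ is compact and connected, and
$$\liminf_n\ \min_\Gamma\ q_n*K_h>t .$$
A clustering rule *detects bridges* if the following holds for every admissible pair with $\int_\Gamma q_n\ge2\delta$. With $\mathrm Q$-probability tending to one, some output set contains all but at most $\delta n$ of the sample points in $\Gamma$.

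The plug-in rule, which groups points by the components of $\{\hat p\ge t_n\}$, detects bridges. So does the kNN algorithm whenever $k\to\infty$. See (F2) and Proposition 4(b) below.

**Theorem 3 (Optimality among clustering rules).** *Every rule which detects bridges fails to identify the clusters of $p$ macroscopically with probability at least $\exp(-(D+o(1))\,nh^{d-1})$.*

## 5 Proofs

Proposition 1 reduces the problem to three events. Their probabilities are bounded in Lemma 2 and Propositions 4 to 6. Proposition 9 constructs the three kinds of failure. We use the following elementary facts throughout.

**(F1) Chernoff bounds.** Let $S$ be the sum of a $[0,b]$-valued function over an independent sample or a Poisson process, and fix $\epsilon>0$. If $\mathbb ES\le(1-\epsilon)y$, then $\mathrm P(S\ge y)\le e^{-cy/b}$. If $y\le(1-\epsilon)\mathbb ES$, then $\mathrm P(S\le y)\le e^{-c\,\mathbb ES/b}$. Here $c=c(\epsilon)$.

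**(F2) Envelopes.** For $0<\theta\le1/2$, let $K^+(u)$ and $K^-(u)$ be the supremum and infimum of $K$ over the closed ball of radius $\theta$ around $u$. Then $\int K^\pm\to1$ as $\theta\to0$. The corresponding estimates satisfy $\hat p^-(z)\le\hat p(x)\le\hat p^+(z)$ whenever $|x-z|\le\theta h$.

Suppose that the $q_n$ are uniformly bounded, the sets $\Gamma_n$ lie in a fixed ball, and $\liminf_n\inf_{\Gamma_n}q_n*K_h>t$. Then for small $\theta$, with $\mathrm Q$-probability tending to one, $\hat p\ge t_n$ everywhere within $\theta h/2$ of $\Gamma_n$. To see this, apply (F1) to $\hat p^-$ at the $O(h^{-d})$ points of a $\theta h/2$-net of $\Gamma_n$.

**(F3) Edges.** If $xy$ is an edge, then one of the balls $B(x,|x-y|)$ and $B(y,|x-y|)$ contains at most $k$ points. Hence so does $B(z,\rho)$ for every $z\in[x,y]$ at distance at least $\rho$ from both ends.

**(F4) Poissonization.** The probability of an event for the sample is at most $3\sqrt n$ times its probability for a Poisson process of intensity $np$. This follows by conditioning on the number of points. The estimator keeps its normalization $1/N$.

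**(F5) Change of measure.** For every event $\mathcal E$,
$$\mathrm Q(\mathcal E)\log\frac1{\mathrm P(\mathcal E)}\le n\,\mathrm{KL}(q_n\|p)+\log2.$$

### 5.1 Main propositions for counting clusters

Put $\gamma=\delta/(2m+2)$. Fix compact connected sets $\Omega_i$ in the interior of $C^{(i)}$ with $\mu(C^{(i)}\setminus\Omega_i)<\gamma$ and $\mu(\Omega_i)>2\delta$.

**Proposition 1 (Identification events).** *Consider the following events.*

* *$\mathcal A$: for each $i$, some component $V_i$ of $G'$ contains all but at most $\gamma n$ of the sample points in $\Omega_i$.*
* *$\mathcal B$: each $\Omega_i$ contains more than $2\delta n$ sample points, each $C^{(i)}\setminus\Omega_i$ contains at most $\gamma n$, and at most $\gamma n$ retained points lie outside $L(t)$.*
* *$\mathcal I$: no path of $G'$ joins points of two different clusters.*

*On $\mathcal A\cap\mathcal B\cap\mathcal I$ the clusters are macroscopically identified. If $\mathcal A\cap\mathcal B$ holds with $V_i=V_j$ for some $i\ne j$, then $\hat m<m$.*

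*Proof.* On $\mathcal A\cap\mathcal B$ each $V_i$ has more than $\delta n$ points, and at most $(2m+1)\gamma n<\delta n$ vertices of $G'$ lie outside their union. So the output consists precisely of the $V_i$. On $\mathcal I$ they are distinct, and $V_i$ differs from the sample in $C^{(i)}$ by at most $3\gamma n<\delta n$ points. $\square$

**Lemma 2 (Event $\mathcal B$).** $\mathrm P(\mathcal B^c)\le e^{-cn}$.

*Proof.* Choose $\tau<t$ with $\mu(\tau\le p<t)<\gamma/2$. By (F1), it suffices to show that at most $\gamma n/2$ retained points lie in $\{p<\tau\}$, except with probability $e^{-cn}$.

Choose $\theta$ with $\tau\int K^+<t$, and tile space by cubes $Q$ of diameter $\theta h$. Let $U$ be the union of the cubes which contain a retained point of $\{p<\tau\}$. On $U$ we have $\hat p^+\ge t_n$ and $\mathbb E\hat p^+\le\tau\int K^++o(1)$. So $\operatorname{vol}U\le C\|\hat p^+-\mathbb E\hat p^+\|_1$, and
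$$\mu_n(U)\le C\|\hat p^+-\mathbb E\hat p^+\|_1+\sum_Q|\mu_n(Q)-\mu(Q)|.$$

The right side has expectation $o(1)$. Indeed, a fixed ball contributes $O(N^{-1/2})$ by the variance bound, and the complement of a large ball contributes arbitrarily little. Changing one sample point changes the right side by $O(1/n)$. The bounded differences inequality [10] gives the claim. $\square$

For within-cluster connectedness, tile space by congruent closed cubes called *cells*, and group them into cubic *blocks* of $\ell^d$ cells. The *box* of a block is its union with the $3^d-1$ surrounding blocks. A set of cells is *connected* if it is connected through common faces, and *$*$-connected* if it is connected through common points.

**Lemma 3 (Percolation of good cells).** *Let $0<\zeta<1/2$, and let $\Gamma$ be a compact connected set which meets $I$ blocks. Suppose that the cells in their boxes are randomly labeled good or bad, and that every set $S$ of these cells is entirely bad with probability at most $e^{-\kappa|S|}$.*

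*If $\kappa\ge\kappa_0(d,\zeta)$, then with probability at least $1-Ie^{-c\kappa\ell^{d-1}}$ some connected set of good cells contains all but at most $\zeta\ell^d$ cells of each of the $I$ blocks. Here $c=c(d,\zeta)$.*

*Proof.* Consider one box. We use two standard facts.

(i) If a set of cells and its complement in the box are both connected, then the cells of the set which share a face with the complement form a $*$-connected set [7, Lemma 2.1].

(ii) A set $F$ of at most half the cells shares at least $c|F|^{(d-1)/d}$ faces with the rest of the box [4].

For a set $S$ of cells put $\omega(S)=\min\{|S|^{d/(d-1)},\ell^d\}$. Let $W$ be the sum of $\omega(S)$ over the $*$-components $S$ of the bad cells in the box.

Suppose that the good cells $x,y$ lie in different good components. Apply (i) to the component of $y$ in the complement of the good component of $x$. It shows that a single bad $*$-component $S$ separates $x$ from $y$. After removing $S$, one of $x,y$ lies in a component with at most half the cells. By (ii), all such components together with $S$ contain at most $C\omega(S)$ cells. So at most $C(3\ell)^dW$ ordered pairs of cells fail to lie in a common good component. By averaging, the largest good component misses at most $CW$ cells.

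Now put $u=\kappa/(2\ell)$. Expand $e^{uW}=\prod_S\big(1+(e^{u\omega(S)}-1)\big)$ and apply the hypothesis to each disjoint union of sets that occurs. This gives
$$\log\mathbb Ee^{uW}\le\sum_Se^{-\kappa|S|}\big(e^{u\omega(S)}-1\big)\le u(3\ell)^d\sum_{j\ge1}j^2C^je^{-\kappa j/2},$$
where $S$ ranges over all $*$-connected sets in the box. We used $\omega(S)\le\min\{\ell|S|,|S|^2\}$, and that at most $C^j$ such sets of size $j$ contain a given cell.

The last series tends to zero as $\kappa\to\infty$. By Markov's inequality, some good component therefore misses at most $\zeta\ell^d$ cells of the box, except with probability $e^{-cu\ell^d}$.

Suppose that this holds in all $I$ boxes. If two of the blocks touch, the components of their boxes both contain more than half of either block, so they intersect. Since $\Gamma$ is connected, the union of all these components is connected. $\square$

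We say that $(q_n,\Gamma)$ has *bounds* $(M,B_0)$ if the ball $B_0$ contains the unit neighborhood of $\Gamma$, $q_n\le M$ everywhere, and $q_n\ge1/M$ on $B_0$.

**Proposition 4 (Within-cluster connectedness).**

*(a) For a sufficiently large constant $k_0$ and all $k\ge k_0$, we have $\mathrm P(\mathcal A^c)\le e^{-cn\min\{r,h\}}$.*

*(b) Let $(q_n,\Gamma)$ be admissible with bounds $(M,B_0)$. There is a constant $k_1=k_1(d,M,B_0,\gamma)$ such that for $k=k_1$, with $\mathrm Q$-probability tending to one, some component of $G'$ contains all but at most $\gamma n$ of the sample points in $\Gamma$.*

*In both parts only mutual edges of length $O(r)$ are needed.*

*Proof.* We start with a construction common to both parts. In part (a) it is applied with $q_n=p$ and $\Gamma=\Omega_i$.

Use cells of side $s=ar$, where $M\eta_d(3\sqrt d\,a)^d=1/2$. Call a cell *crowded* if the ball of radius $3\sqrt d\,s$ around its center contains more than $k$ sample points. Sample points in the same uncrowded cell, or in two uncrowded cells with a common face, are mutual neighbors.

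Let $S$ be a set of cells in $B_0$. All of them are empty with probability at most $e^{-a^dk|S|/M}$. The balls around their centers have bounded overlap, and the sum of their counts has mean at most $k|S|/2$. By (F1), all of them are crowded with probability at most $e^{-ck|S|}$.

There are at most $2^{Cn/k}$ unions $U$ of cells in $B_0$. If $k$ exceeds a suitable constant, Hoeffding's inequality and a union bound show that, except with probability $e^{-cn}$,
$$\mu_n(\Gamma\setminus U)\le M\operatorname{vol}(\Gamma\setminus U)+\gamma/2\quad\text{for all such }U.\tag{2}$$
We apply Lemma 3 with $\zeta\le\gamma/(2M\operatorname{vol}B_0)$. By (2), the connected set it provides misses at most $\gamma n$ sample points of $\Gamma$. It remains to choose the blocks and the bad cells.

(a) Choose $\theta,b>0$ such that $\mathbb E\hat p^-\ge t_1>t$ within distance $2\sqrt d\,b<1$ of $\Omega_i$. The event $\mathcal A$ is increasing in $k$. Replacing $k$ by $\min\{k,\lfloor cN\rfloor\}$, we may assume $\sqrt d\,s\le\theta h$, and we have to prove the bound $e^{-cnr}$.

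Call a cell *thin* if the average of $\hat p^-$ over it is below $t_n$. All sample points in a cell which is not thin are retained. Let $S$ be a set of cells in the above neighborhood of $\Omega_i$, with union $U$. If they are all thin, then $n\int_U\hat p^-<nt_n\operatorname{vol}U$. The left side is a sum of independent $[0,1]$-valued variables, with mean at least $nt_1\operatorname{vol}U=t_1a^dk|S|$. So this event also has probability at most $e^{-ck|S|}$.

Call a cell bad if it is empty, crowded or thin. If all cells of $S$ are bad, at least a third are bad for the same reason. This has probability at most $3\cdot2^{|S|}e^{-ck|S|/3}$. Hence for $k\ge k_0$, Lemma 3 applies with $\kappa\ge ck$ and $\ell=\lfloor b/s\rfloor$. We have $I=O(1)$ and $\kappa\ell^{d-1}\ge ckr^{1-d}=cnr$.

(b) By (F2) we may assume that all sample points within $\theta h/2$ of $\Gamma$ are retained. Call a cell bad if it is empty or crowded, and choose $k_1$ so that (2) and Lemma 3 apply. This choice does not involve $\theta$.

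Take $\ell=\lfloor\theta h/(4\sqrt d\,s)\rfloor$, so that all boxes lie within $\theta h/2$ of $\Gamma$. Then $I=O(h^{-d})\le n$ and $\ell^{d-1}\ge cN^{1-1/d}\ge c\sqrt N$. Since $\sqrt N/\log n\to\infty$, the exceptional probability tends to zero. $\square$

We turn to connections between clusters.

**Proposition 5 (Cluster isolation).** *For $k\le c_0n$ we have $\mathrm P(\mathcal I^c)\le\exp(-cN/\max\{r,h\})$.*

*Proof.* Work with the Poisson process and fix $i$. Let $3u>0$ be smaller than all distances between clusters. On the compact set $\{u\le\operatorname{dist}(\cdot,C^{(i)})\le2u\}$ we have $0<\tau_0\le p\le\tau<t$ for some constants $\tau_0,\tau$.

Choose $\theta$ with $\tau\int K^+<t$, and take a $\theta h$-net of this set with at most $n$ points. Put $b=\max\{h,Cr\}$, with $C$ so large that $n\tau_0\eta_db^d\ge2k$. For $1\le j\le I=\lfloor u/(10b)\rfloor$ let $a_j=u+(10j-5)b$. The layers $\{|\operatorname{dist}(\cdot,C^{(i)})-a_j|<5b\}$ are disjoint, and $I\ge u/(20b)$ if $c_0$ is small.

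Draw a path from $C^{(i)}$ to another cluster with straight edges. For each $j$ it contains a point $x$ at distance $a_j$ from $C^{(i)}$. If a vertex of the path lies within $2b$ of $x$, then $\hat p^+(z)\ge t_n$ at a net point $z$ near that vertex. Otherwise, by (F3), $B(z,b)$ contains at most $k$ points for a net point $z$ near $x$.

For a given $z$, each of these events depends only on the $j$-th layer and has probability at most $e^{-cN}$ by (F1). Independence of the layers and (F4) give $\mathrm P(\mathcal I^c)\le3m\sqrt n\,(2ne^{-cN})^I$. $\square$

**Proposition 6 (Exact rate of cluster isolation).** *Let $K$ be smooth and $k=o(N)$. If Condition 2 holds with a suitable $\vartheta=\vartheta(K)$, or if the graph is capped, then $\mathrm P(\mathcal I^c)\le\exp(-(D-o(1))N/h)$.*

The proof needs two lemmas.

**Lemma 7 (Positive quadrature).** *Let $Z\subset[0,1]$ be finite and nonempty, and let $g$ be the length of the longest open subinterval of $[0,1]$ which avoids $Z$. There is a probability measure $\nu$ on $Z$ such that, for all smooth $F$,*
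$$\Big|\int F\,d\nu-\int_0^1F\Big|\le C_d\,g^{d+1}\|F\|_{C^{4d+4}[0,1]}.$$

*Proof.* If $g>1/64$, any $\nu$ will do. Otherwise let $j\ge1$ be the largest integer with $4g(j+1)^4\le1$.

For polynomials $f$ of degree at most $j$ on $[0,1]$, the Markov and Nikolskii inequalities state that $\|f'\|_\infty\le2j^2\|f\|_\infty$ and $\|f\|_\infty\le(j+1)^2\|f\|_1$. If $f\ge0$ on $Z$, it follows that $f\ge-\|f\|_1/2$ on $[0,1]$. Hence $\int f=\|f\|_1-2\int f_-\ge0$.

By Farkas' lemma, some nonnegative measure $\nu$ on $Z$ integrates all polynomials of degree at most $j$ exactly. In particular it has mass one. By Jackson's theorem, $F$ is uniformly within $C_dj^{-(4d+4)}\|F\|_{C^{4d+4}}$ of such a polynomial. Finally, $j\ge cg^{-1/4}$. $\square$

Call a sequence of retained points a *chain* if consecutive points are at distance at most $h$ and have the ball property stated in (F3). In the capped case we require distance at most $\rho_n$. A retained point has at least $t_nN/\|K\|_\infty$ sample points within distance $h$. So for $k=o(N)$ every path of $G'$ is a chain.

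For $\lambda_*>0$ define the truncated weight
$$w(x)=\max_{0\le\lambda\le\lambda_*}\big(\lambda t-p(x)\Lambda(\lambda)\big).$$
It is uniformly continuous, bounded by $\bar w=\lambda_*t$, and positive exactly outside $L(t)$. It equals $J(p(x))$ wherever $p(x)\ge t/\Lambda'(\lambda_*)$.

**Lemma 8 (Cost of a short chain).** *Let $K$ be smooth and $k=o(N)$. Let $\lambda_*$ be a sufficiently small constant depending only on $K$, or any constant in the capped case. Fix an integer $\ell\ge1$. Uniformly in $z$, the Poisson process contains a chain $x_0,\dots,x_T$ with*
$$|x_0-z|\le h,\qquad\max_j|x_j-x_0|\le(\ell+1)h,\qquad|x_T-x_0|\ge\ell h$$
*with probability at most $\exp\big(-N(\ell w(z)-2\bar w-o(1))\big)$.*

*Proof.* Let $\lambda$ attain the maximum defining $w(z)$. Then $p(z)\Lambda(\lambda)\le\lambda t\le\bar w$. From a chain we construct a test function whose sum over the process is unusually large.

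*Step 1: weights and holes.* Put $u_j=(x_j-z)/h$. Use orthonormal coordinates $(\sigma,y)$ with origin $u_0$ and first axis pointing to $u_T$. For $b=1,\dots,\ell$, the interval $[b-1,b]$ contains the first coordinate of some $u_j$. Let $g_b$ be the length of its longest open subinterval free of these coordinates.

Apply Lemma 7 in each interval and add the resulting measures. This gives a measure $\nu'$ of mass $\ell$ on the axis. It is the projection of a measure $\nu$ on the points $u_j$.

Some step of the chain jumps over the gap of length $g_b$. Let $v_b$ be the point of that segment which projects to the midpoint of the gap. The balls $B(v_b,g_b/2)$ are disjoint. By (F3), each contains at most $k$ points of the rescaled process. Define
$$\chi(u)=\sum_b\big(g_b/2-|u-v_b|\big)_+,\qquad\psi=\lambda\,K*\nu-\chi.$$

*Step 2: projection.* For any points $(\sigma_i,y_i)$ and fixed $\sigma$,
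$$\int\prod_iK(\sigma-\sigma_i,y-y_i)\,dy\le\int\prod_iK(\sigma-\sigma_i,y)\,dy.$$
Indeed, each factor is a positive mixture of indicators of balls, and an intersection of balls has the largest volume when they are concentric. Expanding the exponential gives
$$\int\big(e^{\lambda K*\nu}-1\big)\le\int\big(e^{\lambda K*\nu'}-1\big).$$

*Step 3: the holes pay for the gaps.* By Lemma 7,
$$K*\nu'(\sigma,y)\le\bar K(y)\mathbf 1\{-1\le\sigma\le\ell+1\}+C\sum_bg_b^{d+1}\mathbf 1\{b-2\le\sigma\le b+1,\ |y|\le1\}.$$
Since $0\le\chi\le1$, we also have $e^\psi\le e^{\lambda K*\nu}-\chi/2$. Together with Step 2 this yields
$$\int(e^\psi-1)\le(\ell+2)\Lambda(\lambda)+\big(C\lambda e^{C\lambda}-c\big)\sum_bg_b^{d+1},$$
where $c$ and $C$ depend only on $K$. The last term is nonpositive if $\lambda_*$ is small. In the capped case it is $o(1)$ for any $\lambda_*$, because $g_b\le\rho_n/h$.

*Step 4: probability.* Write $\xi(f)=N^{-1}\sum_Xf((X-z)/h)$, summing over the process. The chain points are retained, so $\xi(K*\nu)\ge t_n\ell$. Also $\xi(\chi)\le\ell k/N=o(1)$. Consequently
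$$\xi(\psi)-p(z)\int(e^\psi-1)\ge\ell w(z)-2\bar w-o(1).\tag{3}$$

In the coordinates $u=(x-z)/h$, all possible functions $\psi$ vanish outside $B(0,\ell+3)$ and have a common Lipschitz constant. Fix $\epsilon>0$. By the Arzelà–Ascoli theorem there are finitely many bounded functions $f$, vanishing outside this ball, such that each $\psi$ satisfies $\psi\le f\le\psi+\epsilon$ for one of them. This family does not depend on $n$ or $z$. Replacing $\psi$ by $f$ lowers the left side of (3) by at most $C\epsilon$.

For each fixed $f$, uniform continuity of $p$ gives
$$\mathbb Ee^{N\xi(f)}=\exp\Big(N\int(e^{f(u)}-1)\,p(z+hu)\,du\Big)=\exp\Big(Np(z)\int(e^f-1)+o(N)\Big).$$
Apply Markov's inequality and a union bound, and let $\epsilon\to0$. $\square$

*Proof of Proposition 6.* Take $\lambda_*$ from Lemma 8 and put $\vartheta=1/\Lambda'(\lambda_*)$. In the capped case, choose $\lambda_*$ so large that Condition 2 holds with this $\vartheta$. This is possible because $\{p\le\vartheta t\}$ recedes to infinity as $\vartheta\to0$, and $J(p)$ is bounded below outside a compact set.

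Every curve between different clusters has $w$-length at least $D$. Either it stays in $\{p>\vartheta t\}$, where $w=J(p)$, or it has an initial and a final piece in $\{p\ge\vartheta t\}$ which join $L(t)$ to $\{p\le\vartheta t\}$. In the second case Condition 2 applies.

Fix $i$, and let $\varphi(x)$ be the $w$-distance from $C^{(i)}$ to $x$. Then $\varphi$ is $\bar w$-Lipschitz, and $\varphi\ge D$ on the other clusters. Fix a small $\epsilon>0$. The set $\{\epsilon/2\le\varphi\le D-\epsilon/2\}$ is compact and avoids $L(t)$, so $w$ is bounded away from zero on it. Fix $R>2\bar w/\epsilon$ and define the layers
$$Y_j=\{a_j\le\varphi\le a_j+Rh\},\qquad a_j=\epsilon+j(R+4\bar w)h,\qquad0\le j<I=\Big\lfloor\frac{D-2\epsilon}{(R+4\bar w)h}\Big\rfloor.$$
Different layers are at Euclidean distance at least $4h$.

Consider a path from $C^{(i)}$ to another cluster. For a given $j$, let $x_0$ be the vertex which follows the last vertex with $\varphi<a_j$. Choose a point $z$ of the grid $(h/\sqrt d)\mathbb Z^d$ within $h$ of $x_0$, and put $\ell=\lfloor(1-\epsilon)R/w(z)\rfloor$. This integer is positive and bounded uniformly in $n$. Every $x$ within $(\ell+1)h$ of $x_0$ satisfies
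$$\varphi(x)\le a_j+\bar wh+(\ell+1)h\,(w(z)+o(1))\le a_j+Rh.$$
Follow the path from $x_0$ until it first reaches distance at least $\ell h$. It must do so, since it ends in $\{\varphi\ge D\}$. We obtain a chain as in Lemma 8 which lies in $Y_j$.

The existence of such a chain in $Y_j$ depends only on the process within distance $h$ of $Y_j$. So these events are independent for different $j$. There are at most $n$ choices of $z$, and $\ell w(z)\ge(1-\epsilon)R-\bar w$. Lemma 8 and (F4) give
$$\mathrm P(\mathcal I^c)\le3m\sqrt n\,\exp\big(-NI\,((1-\epsilon)R-4\bar w)\big).$$
Let $n\to\infty$, then $R\to\infty$, and finally $\epsilon\to0$. $\square$

It remains to show that the three kinds of failure are as likely as claimed.

**Proposition 9 (Cracks, tubes and stepping stones).**

*(a) If $r\le h^{d-1}$, then $\mathrm P(\hat m=0)\ge e^{-Cnr}$.*

*(b) For each $\epsilon\in(0,1)$ there is an admissible pair $(q_n,\Gamma)$ such that $\Gamma$ contains two of the $\Omega_i$, $q_n\ge(1-o(1))p$, and $\mathrm{KL}(q_n\|p)\le(D+\epsilon)h^{d-1}$. Its bounds $(M,B_0)$ can be chosen independently of $\epsilon$.*

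*(c) There is a constant $A'$ such that $\mathrm P(\hat m<m)\ge e^{-CN/r}$ whenever $r\ge A'h$.*

*Proof.* (a) Let $\Sigma$ be the union of the boundaries of finitely many cubes, chosen so that each component of $\mathbb R^d\setminus\Sigma$ has mass below $\delta/2$. Tile space by cells of diameter $r$. The cells which come within $3r$ of $\Sigma$ form the *crack*. The other cells which come within $5r$ form the *wall*. The union $U$ of crack and wall has mass $O(r)$, and there are $O(r^{1-d})$ wall cells.

Require that the crack be empty and that every wall cell $Q$ contain exactly $k+1$ points. This involves $O(nr)=o(n)$ points, and $\mu(Q)\ge ck/n$. By the multinomial formula, the event has probability at least
$$(1-\mu(U))^n\prod_Q\Big(\frac{n\mu(Q)}{2(k+1)}\Big)^{k+1}\ge e^{-Cnr}.$$

On this event, let $x,y$ be sample points separated by $\Sigma$. Let $z$ be the first point of the segment from $x$ to $y$ which is within $5r$ of $\Sigma$. Then $z$ lies in a wall cell. So at least $k$ other sample points are within $|x-z|+r<|x-y|$ of $x$. The same holds with $x$ and $y$ exchanged, and therefore $xy$ is not an edge.

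Conditionally on the event, the remaining points are independent with law $\mu(\cdot\mid U^c)$. With conditional probability tending to one, each component of $\mathbb R^d\setminus\Sigma$ then contains fewer than $\delta n$ points.

(b) Choose a polygon of $J$-length at most $D+\epsilon/2$ from some $\Omega_i$ to some $\Omega_j$ with $j\ne i$. It exists because travel in the interior of a cluster is free. Let $\Gamma$ be its union with $\Omega_i$ and $\Omega_j$. All curves from $L(t)$ of $J$-length at most $D+1$ stay in a fixed ball, so $B_0$ need not depend on $\epsilon$.

Fix $t_1\in(t,2t)$ and divide the polygon into short segments $S_a$. Put $p_a=\min_{S_a}p$, and let $\lambda_a\ge0$ be minimal with $p_a\Lambda'(\lambda_a)\ge t_1$. For $x$ within $h$ of $S_a$ put $\psi_a(x)=\lambda_a\bar K(y/h)$, where $y$ is the displacement of $x$ orthogonal to the line through $S_a$. Put $\psi_a=0$ elsewhere. Define
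$$\psi=\max_a\psi_a,\qquad q_n=pe^\psi/Z,\qquad Z=\int pe^\psi=1+O(h^{d-1}).$$

The $\lambda_a$ are bounded independently of $\epsilon$, and hence so is $M$. For $x\in S_a$,
$$q_n*K_h(x)\ge(p_a-o(1))\int\bar Ke^{\lambda_a\bar K}\ge t_1-o(1).$$
Since also $q_n\ge p/Z$, the pair is admissible.

Let $H(v)=v\log v-v+1\ge0$. Using $Z\ge1$ and $\log Z=Z-1+O(h^{2d-2})$, we get
$$\mathrm{KL}(q_n\|p)\le\int pH(e^\psi)+O(h^{2d-2})\le h^{d-1}\Big(\sum_a\big(\lambda_a\Lambda'(\lambda_a)-\Lambda(\lambda_a)\big)\int_{S_a}p+o(1)\Big).$$
The number $p_a(\lambda_a\Lambda'(\lambda_a)-\Lambda(\lambda_a))$ is $J(p_a)$ computed with $t_1$ in place of $t$. So the sum tends to the $J$-length of the polygon as $t_1\downarrow t$ and the segments become short. We fix both so that the sum is below $D+\epsilon$.

(c) Fix a segment from $\Omega_1$ to $\Omega_2$, and a constant $F>1$ with $Fp\ge2t$ near it. Define $a$ by $F\|p\|_\infty\eta_da^d=1/2$, and put $A'=\max\{1,4/a\}$.

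Place $O(1/r)$ points $z_l$ along the segment, including its ends, at spacing at most $ar/2$. Obtain $q_n$ by multiplying $p$ by $F$ on $\bigcup_lB(z_l,2h)$ and normalizing. The normalizing constant is $1+O(h^d/r)=1+o(1)$, and $\mathrm{KL}(q_n\|p)\le Ch^d/r$.

Let $\Gamma_n$ consist of the points $z_l$ and all the sets $\Omega_i$. The following hold with $\mathrm Q$-probability tending to one, uniformly in $k$.

* Every point of $\Gamma_n$ has a sample point within distance $h$, by a covering argument.
* All sample points within $h$ of $\Gamma_n$ are retained, by (F2).
* Any two sample points at distance at most $ar$ are mutual neighbors, by (F1) and $k\ge N$.
* The event $\mathcal B$ occurs, by Lemma 2 and (F5) applied to $\mathcal B^c$.

Since $2h+ar/2\le ar$, these imply $\mathcal A\cap\mathcal B$ with $V_1=V_2$. Proposition 1 and (F5) give the claim. $\square$

### 5.2 Proofs of the main theorems

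Our upper bounds on error probabilities concern macroscopic identification, and our lower bounds for the graphs concern the count. So Theorems 1 and 2 follow for both criteria.

*Proof of Theorem 1.* By Proposition 1, Lemma 2 and Propositions 4(a) and 5, the error probability is at most
$$e^{-cn\min\{r,h\}}+e^{-cn}+e^{-cnh^d/\max\{r,h\}}.$$
Since $h^{d-1}\le h$, this gives the lower bound on $E_n(k)$.

To prove (1), take $(q_n,\Gamma)$ from Proposition 9(b). The pairs $(q_n,\Omega_i)$ are admissible as well, and all these pairs have common bounds independent of $\epsilon$. By Proposition 4(b), with $\mathrm Q$-probability tending to one, $\mathcal A$ holds in the mutual graph with $k=k_1$, and two of the $V_i$ coincide. Lemma 2 and (F5) show that $\mathrm Q(\mathcal B)\to1$. Applying (F5) again, the intersection of these events has $\mathrm P$-probability at least
$$\exp\big(-(D+\epsilon+o(1))\,nh^{d-1}\big).$$

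This event persists when edges are added. So it forces $\hat m<m$ in both graphs for every $k\ge k_1$. As $k_1$ does not depend on $\epsilon$, we obtain (1) by taking $k_0\ge k_1$.

The upper bound on $E_n(k)$ now follows from Proposition 9(a) for $r\le h^{d-1}$, from (1) for $h^{d-1}\le r\le A'h$, and from Proposition 9(c) for $r\ge A'h$. $\square$

*Proof of Theorem 2.* Condition 1 gives $A^{1/d}h^{d-1}\le r=o(h)$. For large $A$, Proposition 4(a) and Lemma 2 yield
$$\mathrm P(\mathcal A^c)+\mathrm P(\mathcal B^c)\le2e^{-2Dnh^{d-1}}.$$
With Propositions 1 and 6 we obtain $E_n(k)\ge(D-o(1))nh^{d-1}$. The reverse inequality is (1).

Proposition 4, and hence the proof of (1), uses only edges of length $O(r)=o(\rho_n)$. So both inequalities also hold for the capped algorithm. $\square$

*Proof of Theorem 3.* Take $(q_n,\Gamma)$ from Proposition 9(b). With $\mathrm Q$-probability tending to one, each of the two sets $\Omega_i,\Omega_j\subset\Gamma$ contains more than $2\delta n$ sample points, and one output set misses at most $\delta n$ points of $\Gamma$. That set contains more than $\delta n$ points from each of two different clusters of $p$, which excludes macroscopic identification. Apply (F5) and let $\epsilon\to0$. $\square$

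## 6 Discussion

The best $k$ depends on which errors one wants to avoid. Additional edges help to keep every point attached to its cluster, as the analysis in [11] shows. They also allow a few unrelated errors of the density estimator to combine into a bridge. For counting clusters, the edges should be long enough to make cracks less likely than tubes, but no longer than the bandwidth in order of magnitude. In the plane this leaves a single optimal order, $k\asymp nh^2$. In higher dimensions it leaves a wide range of sparse graphs.

The exact exponent depends on the whole profile of the valley, and not only on its depth or width. For $v$ slightly below $t$ we have $J(v)\sim(t-v)^2/(2t\int\bar K^2)$. So in a shallow valley, $D$ is approximately proportional to the least integral of $(t-p)_+^2$ along a curve between two clusters. Under the conditions of Theorem 2, the choice between the mutual and the symmetric graph does not affect the exponent.

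Some questions remain open. We have not determined the leading constant for $d=2$, where cracks and bridges compete at the same order, or for $k$ outside the range of Condition 1. We do not know whether the uncapped graph attains $D$ in deep valleys. Finally, our constant $k_0$ depends on the density, and we have made no attempt to minimize it.

## References

[1] R. J. Adler, E. Moldavskaya, and G. Samorodnitsky. On the existence of paths between points in high level excursion sets of Gaussian random fields. *Ann. Probab.*, 42:1020–1053, 2014.

[2] G. Biau, B. Cadre, and B. Pelletier. A graph-based estimator of the number of clusters. *ESAIM Probab. Stat.*, 11:272–280, 2007.

[3] O. Bobrowski, S. Mukherjee, and J. E. Taylor. Topological consistency via kernel estimation. *Bernoulli*, 23:288–328, 2017.

[4] B. Bollobás and I. Leader. Edge-isoperimetric inequalities in the grid. *Combinatorica*, 11:299–314, 1991.

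[5] K. Chaudhuri, S. Dasgupta, S. Kpotufe, and U. von Luxburg. Consistent procedures for cluster tree estimation and pruning. *IEEE Trans. Inf. Theory*, 60:7900–7912, 2014.

[6] A. Cuevas, M. Febrero, and R. Fraiman. Estimating the number of clusters. *Canad. J. Statist.*, 28:367–382, 2000.

[7] J.-D. Deuschel and A. Pisztora. Surface order large deviations for high-density percolation. *Probab. Theory Related Fields*, 104:467–482, 1996.

[8] S. Goswami, P.-F. Rodriguez, and F. Severo. On the radius of Gaussian free field excursion clusters. *Ann. Probab.*, 50:1675–1724, 2022.

[9] J. Hartigan. Consistency of single linkage for high-density clusters. *J. Amer. Statist. Assoc.*, 76:388–394, 1981.

[10] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[11] M. Maier, M. Hein, and U. von Luxburg. Optimal construction of $k$-nearest neighbor graphs for identifying noisy clusters. *Theoret. Comput. Sci.*, 410:1749–1764, 2009.

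[12] H. N. Mhaskar, F. J. Narcowich, and J. D. Ward. Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Math. Comp.*, 70:1113–1130, 2001.

[13] S. Muirhead and F. Severo. Percolation of strongly correlated Gaussian fields I. Decay of subcritical connection probabilities. arXiv:2206.10723.

[14] M. Penrose. Single linkage clustering and continuum percolation. *J. Multivariate Anal.*, 53:94–109, 1995.

[15] M. Penrose and A. Pisztora. Large deviations for discrete and continuous percolation. *Adv. Appl. Probab.*, 28:29–52, 1996.

[16] I. Steinwart. Fully adaptive density-based clustering. *Ann. Statist.*, 43:2132–2167, 2015.

[17] D. Wang, X. Lu, and A. Rinaldo. DBSCAN: Optimal rates for density based clustering. arXiv:1706.03113.
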